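# Teaching the Crowd to Classify at the Threshold of Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can an efficient teacher come to the shortest possible lesson? For the noise-tolerant learner of Singla et al. (2014), the greedy policy STRICT reaches error $\epsilon$ with $\mathrm{OPT}(p\epsilon/2)\log\frac1{p\epsilon}$ examples, where $p$ is the prior probability of the target. We give a deterministic polynomial-time policy that needs only $(\ln n+2\ln\ln n+O(1))\,\mathrm{OPT}(p\epsilon)$ examples for $n$ hypotheses. This factor does not depend on the accuracy, the prior or the noise level. For linear separators in up to three dimensions we obtain a constant factor, whereas STRICT can lose a factor $\Omega(n)$ in the plane. Finally, we prove that the general guarantee is tight in both of its parameters. Unless P = NP, the factor cannot be lowered to $(1-\gamma)\ln n$, and the benchmark cannot be strengthened to $\mathrm{OPT}((1+\gamma)p\epsilon)$, even at the price of a nearly linear factor.

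## 1 Introduction

Workers on a labeling platform can be trained by showing them a few solved examples. Each example costs time and money, so the lesson should be short. Singla et al. (2014) formulated this as an optimization problem and proposed the greedy policy STRICT. Let $\mathrm{OPT}(\epsilon)$ be the fewest examples that bring the learner's expected error down to $\epsilon$, and let $p$ be her prior probability of the target. Their main theorem states that STRICT reaches error $\epsilon$ within

$$\mathrm{OPT}(p\epsilon/2)\,\log\frac1{p\epsilon}\tag{1}$$

examples. This guarantee loses in two ways. The factor grows without bound as $\epsilon$ or $p$ shrinks, and the benchmark is a teacher who must reach a smaller error.

In this paper we ask: *which of these losses are necessary?* We show that $\epsilon$ and $p$ can be removed from the factor, and that the constant $2$ can be removed from the benchmark. We then show that the remaining $p$ in the benchmark cannot be improved by any constant.

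Our approach is to plan before acting greedily. A linear program decides how strongly each wrong hypothesis should be discredited. Rounding it gives a seed set of examples that handles the hypotheses with demanding targets, and a short greedy phase handles the rest. Section 4 presents this policy and its guarantees, and Section 5 gives the lower bounds. The results are theoretical, and all proofs are in the supplementary material.

## 2 Background and Teaching Process

### 2.1 The domain and the teaching protocol

There is a set $\mathcal X$ of $m$ examples with labels $y(x)\in\{-1,1\}$, and a class $\mathcal H$ of $n\ge3$ hypotheses $h:\mathcal X\to\mathbb R$. Hypothesis $h$ predicts $\operatorname{sgn}h(x)$, and $\operatorname{err}(h)$ is the fraction of $\mathcal X$ that it misclassifies. The target $h^*\in\mathcal H$ makes no mistakes. If several hypotheses make none, we merge them into $h^*$. The teacher picks a set $A\subseteq\mathcal X$ and reveals its labels, without feedback from the learner.

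### 2.2 Existing guarantees

**Noise-free teaching:** Goldman and Kearns (1995) study learners that drop a hypothesis at its first mistake. Identifying the target is then a set cover problem. Allowing some wrong hypotheses to survive leads to *partial* set cover. For that problem, Inamdar and Varadarajan (2018) split the elements according to how well a fractional solution covers them. Chekuri, Quanrud and Zhang (2019) handle the poorly covered elements greedily. Our policy follows their outline, and for noise-free learners it is essentially their method.

**Noise-tolerant teaching:** Chen et al. (2018) extend the greedy approach of Singla et al. to teaching with explanations. Devidze et al. (2020) study the surrogate problem behind STRICT when the teacher's knowledge is imperfect. Telle et al. (2026) consider a different noisy learner and give exact algorithms whose running time is exponential in the lesson length. We know of no earlier improvement of (1) in the original model.

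**Covering with numerical data:** The greedy bound for submodular cover (Wolsey, 1982) depends on the numerical range of the objective. For covering integer programs, this dependence is removed by the knapsack-cover inequalities of Carr et al. (2000); see Kolliopoulos and Young (2005) and Chekuri and Quanrud (2019). We borrow their device of writing inequalities for every set of already chosen items and checking only one such set. These results assume a prescribed linear demand in each row. Noise-tolerant teaching has a single constraint on a sum of products, and our relaxation and its analysis are designed for that constraint.

## 3 Model of the Learner

We use the model of Singla et al. The learner has a prior $P_0$ with $p=P_0(h^*)>0$. Put $\ell_{hx}=1$ if $h$ classifies $x$ correctly, and otherwise

$$\ell_{hx}=\frac1{1+\exp(-\alpha h(x)y(x))}.$$

The noise-free learner, $\alpha=\infty$, has $\ell_{hx}=0$ on mistakes. After seeing $A$, the learner holds the posterior

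$$P(h\mid A)=\frac{P_0(h)q_h(A)}{Z(A)},\qquad q_h(A)=\prod_{x\in A}\ell_{hx},\qquad Z(A)=\sum_hP_0(h)q_h(A).$$

Note that $p\le Z(A)\le1$. Her expected error and the optimal lesson length are

$$\mathrm{Err}(A)=\sum_hP(h\mid A)\operatorname{err}(h),\qquad \mathrm{OPT}(\epsilon)=\min\{|A|:\mathrm{Err}(A)\le\epsilon\},$$

with $\min\emptyset=\infty$. For running times, we take $\epsilon$, $P_0$ and the $\ell_{hx}$ to be rationals given in binary. Theorem 1 allows arbitrary values $\ell_{hx}\in[0,1]$ on mistakes. The supplement shows that rounding irrational likelihoods preserves all our bounds in terms of $\mathrm{OPT}(p\epsilon)$.

Singla et al. motivate the posterior by a random walk: the learner keeps her hypothesis until it errs, and then redraws from the current posterior. Their Lemma 1 identifies the law of this walk with the posterior, but the identity can fail for finite $\alpha$. With two equally likely hypotheses and one mistake of likelihood $1/3$, the wrong hypothesis has posterior $1/4$, while the walk holds it with probability $1/8$. As in (1), we define OPT through the posterior. Our *error* guarantee holds for both readings of the learner (Lemma 1 in the supplement).

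## 4 Teaching Algorithm

STRICT repeatedly adds the example that most reduces $\sum_hP_0(h)\operatorname{err}(h)q_h(A)$, until this sum is at most $p\epsilon$. Could a better analysis remove the logarithm from (1)? It cannot, even in a simple setting.

**Proposition 1.** *For every $t\ge2$ there is a noise-free instance with $n=2t+1$ linear separators in the plane, $p=1/2$ and $\ln(1/\epsilon)=\Theta(t)$, on which $\mathrm{OPT}(0)\le2$ and STRICT shows $t$ examples.*

We therefore need a different policy. Fix $\epsilon\in(0,1)$. Our surrogate charges each hypothesis only for its error in excess of $\epsilon$:

$$w_h=P_0(h)\max\{\operatorname{err}(h)-\epsilon,0\},\qquad f(A)=\sum_hw_hq_h(A),\qquad K=\min\{|S|:f(S)\le p\epsilon\}.$$

Lemma 1 shows that $f(A)\le p\epsilon$ implies $\mathrm{Err}(A)\le\epsilon$, and that

$$\mathrm{OPT}(\epsilon)\le K\le\mathrm{OPT}(p\epsilon).\tag{2}$$

The difficulty is that the products $q_h(S)$ of an optimal set can lie on very different scales. The key idea is to raise each product to a small power, which brings it to a scale where a linear bound is accurate.

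Fix an integer $L\ge10$. For $j=0,\dots,J$, define the scale $v_j$ and the exponent $\lambda_j\in(0,1]$ by

$$v_j=2^{1-j}/L,\qquad v_j^{\lambda_j}=2/L.$$

Here $J$ is the first index at which $v_J$ is smaller than the product of all nonzero $\ell_{hx}$. Thus $J$ is polynomial in the input length, and $q_h(A)\le v_J$ forces $q_h(A)=0$. Compute rationals $c^j_{hx}\in[0,1]$ with

$$1-\ell_{hx}^{\lambda_j}-\frac1{Lm}\le c^j_{hx}\le1-\ell_{hx}^{\lambda_j}.$$

For a budget $k$, the polytope $\Pi_k$ has a variable $z_x\in[0,1]$ for showing $x$, and a variable $U_h\in[0,1]$ for the final value of $q_h$. Its constraints are

$$\sum_xz_x\le k,\qquad\sum_hw_hU_h\le p\epsilon,\tag{3}$$

and, for every $T\subseteq\mathcal X$, every $h$ with $q_h(T)>0$ and every $j$,

$$\sum_{x\notin T}z_x(1-\ell_{hx})\ge1-\frac{U_h}{q_h(T)},\tag{4}$$

$$\sum_{x\notin T}z_xc^j_{hx}\ge1-\frac3L-\frac2L\cdot\frac{U_h}{v_j\,q_h(T)}.\tag{5}$$

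We call $(z,U)\in[0,1]^{m+n}$ *admissible for $k$* if it satisfies (3), and satisfies (4) and (5) for the single set $T=\{x:z_x\ge1/L\}$. Let $\mathrm{Greedy}(B)$ start from $B$ and add the example that most reduces $f$, until $f\le p\epsilon$.

> **Policy 1: Seeded Greedy Teaching**
>
> **Input:** examples $\mathcal X$, hypotheses $\mathcal H$, prior $P_0$, error $\epsilon$.
>
> 1. If $f(\emptyset)\le p\epsilon$, return $\emptyset$. If $f(\mathcal X)>p\epsilon$, report $K=\infty$ and stop.
> 2. For $k=1,2,\dots$, run the procedure of Lemma 2 until it finds an admissible point $(z,U)$.
> 3. Set $T=\{x:z_x\ge1/L\}$.
> 4. Round $(Lz_x)_{x\notin T}$ to a set $N\subseteq\mathcal X\setminus T$ (Lemma 4).
> 5. Return the smaller of $\mathrm{Greedy}(T\cup N)$ and $\mathrm{Greedy}(\emptyset)$.

When $K=\infty$, the bound (1) is vacuous and STRICT never meets its stopping condition.

### 4.1 Approximation Guarantees

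Our main result bounds the length of the resulting lesson.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ with $K<\infty$. Let $L\ge10$ be the least integer with $L-\ln L\ge\ln n+5$, and put*

$$\rho_n=L+\ln L+2=\ln n+2\ln\ln n+O(1).$$

*Policy 1 runs in deterministic polynomial time and returns a set $A$ with $\mathrm{Err}(A)\le\epsilon$ such that*

$$|A|\le\rho_nK\le\rho_n\,\mathrm{OPT}(p\epsilon)\qquad\text{and}\qquad|A|\le\Big\lceil\mathrm{OPT}(p\epsilon)\ln\frac1{p\epsilon}\Big\rceil.$$

*If no hypothesis has error in $(0,\epsilon)$, in particular if $\epsilon\le1/m$, then $|A|\le\rho_n\,\mathrm{OPT}(\epsilon)$.*

The first bound removes $\epsilon$ and $p$ from the factor. The second shows that, up to rounding, the guarantee is never worse than (1). The comparison with $K$ also says more than the comparison with $\mathrm{OPT}(p\epsilon)$. By Lemma 1, the policy competes with every lesson that reaches error $\epsilon/2$ and gives $h^*$ posterior probability at least $1/2$, however small $p$ is.

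The proof divides the hypotheses into two groups. For those whose target $U_h$ is far below $q_h(T)$, inequality (5) lets the seed $T\cup N$ meet every target with $Lk$ examples. For the others, inequality (4) keeps the greedy gains bounded away from zero, so about $k\ln L$ further examples finish the lesson.

### 4.2 Guarantees for Linear Separators

Now suppose that $\mathcal X\subset\mathbb R^d$ and that every hypothesis is an affine function. In this case the dependence on $n$ disappears as well.

**Theorem 2.** *Consider linear separators in $\mathbb R^d$, any $\alpha\in(0,\infty]$ and any $\epsilon\in(0,1)$ with $K<\infty$. With $L=10$ and a randomized Step 4, Policy 1 runs in expected polynomial time and returns a set $A$ with $\mathrm{Err}(A)\le\epsilon$ and*

$$|A|=O(K)\ \text{ if }d\le3,\qquad|A|=O\big(dK\log(K+2)\big)\ \text{ for every }d.$$

*The constants are absolute, and $K$ may be replaced by $\mathrm{OPT}(p\epsilon)$.*

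No richness assumption on $\mathcal X$ is needed. On the instances of Proposition 1, this policy shows $O(1)$ examples. The proof observes that, within each label class, the examples that penalize a hypothesis by more than a given amount are cut out by a halfspace. Rounding then reduces to geometric multi-cover.

## 5 Limits of Efficient Teaching

Can Theorem 1 be improved further? The next result shows that its leading term and its benchmark are both best possible, already for noise-free learners.

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$, and consider polynomial-time policies that must reach error $\epsilon$.*

*(a) Unless P = NP, none guarantees at most $(1-\gamma)\ln n\cdot\mathrm{OPT}(0)$ examples. For linear separators in fixed dimension $d\ge6$, none guarantees at most $(\lfloor d/2\rfloor-1-\gamma)\,\mathrm{OPT}(0)$.*

*(b) Fix a rational $p\in(0,1)$. Unless P = NP, none guarantees at most*

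$$(n+m)^{1-\gamma}\,\mathrm{OPT}\big((1+\gamma)p\epsilon\big)$$

*examples, even for linear separators in a dimension depending only on $p$ and $\gamma$.*

*(c) For the uniform prior, $p=1/n$, none guarantees at most $n^{\gamma/30}\,\mathrm{OPT}(p^{1-\gamma}\epsilon)$ examples, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Part (a) combines the set cover reduction of Singla et al. with known hardness results. Parts (b) and (c) are the new lower bounds. Together with Theorem 1, part (b) exhibits a sharp threshold: the achievable factor is logarithmic against $\mathrm{OPT}(p\epsilon)$ and nearly linear against $\mathrm{OPT}((1+\gamma)p\epsilon)$.

The hardness comes from normalization. A teacher can dilute bad hypotheses by keeping many nearly correct ones alive. In our construction, doing so requires finding a small vertex cover in a hypergraph.

## 6 Conclusions

We gave a teaching policy whose approximation factor is independent of the accuracy, the prior and the noise level. We also proved that its leading term $\ln n$ and its benchmark $\mathrm{OPT}(p\epsilon)$ are optimal for general instances. For linear separators the factor is constant up to dimension three. We do not know whether the factor $\log K$ is needed in higher fixed dimensions. The policy uses the ellipsoid method, and a combinatorial version would be useful for experiments with human learners.

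## A Supplementary Material

### A.1 Proofs for Section 4

**Proof of Proposition 1.** Take the examples $a_i=(i,i^2)$ for $1\le i\le t$ and $b=(0,-t^2)$, all labeled $+1$. The hypotheses are $h^*(x)=x_1+1$ and, for $1\le i\le t$,

$$g_i(x)=i-\tfrac12-x_1,\qquad g_i'(x)=x_2-2ix_1+i^2-\tfrac12.$$

Then $g_i$ errs exactly on $a_i,\dots,a_t$, and $g_i'$ errs exactly on $a_i$ and $b$. Hence $\{a_t,b\}$ achieves error zero.

Set $p=1/2$, and choose the remaining prior so that $P_0(h)\operatorname{err}(h)=C3^{-i}$ for $h\in\{g_i,g_i'\}$, where $C$ is fixed by normalization. These products sum to $C(1-3^{-t})$, which lies in $[\frac1{2(t+1)},\frac12]$. So $\epsilon=2C3^{-t}$ satisfies $\ln(1/\epsilon)=\Theta(t)$.

Suppose STRICT has shown exactly $a_1,\dots,a_{i-1}$, with $i\le t$. The surviving wrong hypotheses are $g_j,g_j'$ for $j\ge i$. Their weight is at least $2C3^{-t}>p\epsilon$, so STRICT continues. In units of $C3^{-i}$, the gain of $a_i$ is $2$, the gain of $b$ is below $3/2$, and the gain of any $a_j$ with $j>i$ is below $3/2+1/3$. Thus STRICT picks $a_i$, and by induction it shows $a_1,\dots,a_t$. ∎

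We prepare the main theorems with five lemmas. The first relates the surrogate to the learner's error.

**Lemma 1.**

*(i) If $f(A)\le p\epsilon$, then $\mathrm{Err}(A)\le\epsilon$. The random walk of Section 3 also has expected error at most $\epsilon$ after seeing $A$ in any order.*

*(ii) If $\mathrm{Err}(S)\le\epsilon P(h^*\mid S)$, then $f(S)\le p\epsilon$. In particular, (2) holds.*

*(iii) If no hypothesis has error in $(0,\epsilon)$, then $K=\mathrm{OPT}(\epsilon)$.*

*Proof.* By definition,

$$Z(A)(\mathrm{Err}(A)-\epsilon)=f(A)-p\epsilon-\sum_{0<\operatorname{err}(h)<\epsilon}P_0(h)q_h(A)(\epsilon-\operatorname{err}(h)).$$

This gives (iii) and the first claim of (i). For (ii), we have $f(S)\le Z(S)\mathrm{Err}(S)\le\epsilon Z(S)P(h^*\mid S)=p\epsilon$. Since $P(h^*\mid S)\ge p$, inequality (2) follows.

For the walk, let $A_t$ consist of the first $t$ examples, let $\pi_t$ be the law after them, and let $\mu_t$ be the probability of redrawing at step $t$. Then $\pi_0=P_0$ and

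$$\pi_t(h)=\pi_{t-1}(h)\,\mathbb 1[h\text{ is correct on }x_t]+\mu_tP(h\mid A_t).$$

We claim that $\pi_t(h)\le\pi_t(h^*)P_0(h)q_h(A_t)/p$. This holds at $t=0$. By induction, the first summand is at most $\pi_{t-1}(h^*)P_0(h)q_h(A_t)/p$. The second equals $\mu_tP(h^*\mid A_t)P_0(h)q_h(A_t)/p$. Adding them proves the claim. The final law $\pi$ therefore satisfies

$$\sum_h\pi(h)(\operatorname{err}(h)-\epsilon)\le\pi(h^*)\big(f(A)/p-\epsilon\big)\le0.\qquad∎$$

The case $K=0$ is handled by Step 1, so assume from now on that $1\le K<\infty$. We use two elementary inequalities. For $a_i\in[0,1]$ with product $a$, the identity $1-a=\sum_i(1-a_i)\prod_{i'<i}a_{i'}$ gives

$$a\sum_i(1-a_i)\le1-a\le\sum_i(1-a_i).\tag{6}$$

**Lemma 2.** *Given $k$, one can in polynomial time either find a point admissible for $k$ or correctly conclude that $k<K$. Hence Step 2 ends with $k\le K$.*

*Proof.* We first show that $\Pi_k$ is nonempty for $k\ge K$. Let $S$ attain $K$, and take $z=\mathbb 1_S$ and $U_h=q_h(S)$. Then (3) holds. Fix $T$ and $h$ with $q_h(T)>0$, and put $v=q_h(S\setminus T)$. Since $q_h(S)\ge q_h(T)v$, we have $v\le U_h/q_h(T)$. Now (4) follows from (6). Applying (6) to the numbers $\ell_{hx}^{\lambda_j}$ gives

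$$\sum_{x\in S\setminus T}c^j_{hx}\ge1-v^{\lambda_j}-\frac1L.$$

Since $v^{\lambda_j}=\frac2L(v/v_j)^{\lambda_j}\le\frac2L(1+v/v_j)$, inequality (5) follows.

Every inequality defining $\Pi_k$ has polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or proves it empty in polynomial time (Grötschel et al., 1988, Theorem 6.4.1). At each query we test admissibility, which involves polynomially many inequalities. If one fails, we return it as the separating inequality. If none fails, we stop and output the query point.

This execution is an initial part of a run with a valid separation oracle, so it takes polynomial time. If the run finishes, it either gives a point of $\Pi_k$, which is admissible, or proves $\Pi_k$ empty, in which case $k<K$. ∎

Fix the admissible point and its set $T$. Hypotheses with $q_h(T)=0$ contribute nothing to $f$ on supersets of $T$, and we ignore them. For the others, and for $x\notin T$, put

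$$W_h=w_hq_h(T),\qquad u_h=\min\{1,U_h/q_h(T)\},\qquad\bar z_x=Lz_x\in[0,1).$$

By (3), $\sum_hW_hu_h\le p\epsilon$. Call $h$ *deep* if $u_h<2/L$, and *shallow* otherwise. For deep $h$, let $j(h)$ be the largest $j\le J$ with $u_h\le v_j$. Write $\lambda_h=\lambda_{j(h)}$ and $c_{hx}=c^{j(h)}_{hx}$. Inequality (5) gives

$$\sum_{x\notin T}\bar z_xc_{hx}\ge L-5\qquad\text{for every deep }h.\tag{7}$$

**Lemma 3.** *If $h$ is deep and $q_h(N)^{\lambda_h}\le1/L$, then $q_h(N)\le u_h$.*

*Proof.* With $j=j(h)$, we have $q_h(N)\le(1/L)^{1/\lambda_j}=2^{-1/\lambda_j}v_j\le v_j/2$. If $j<J$, then $v_j/2=v_{j+1}<u_h$. If $j=J$, then $q_h(N)=0$. ∎

**Lemma 4.** *If $L-\ln L\ge\ln n+5$, one can find in polynomial time a set $N\subseteq\mathcal X\setminus T$ with $|T|+|N|\le Lk$ and $q_h(N)\le u_h$ for every deep $h$.*

*Proof.* We use pipage rounding (Ageev and Sviridenko, 2004). For $a\in[0,1]^{\mathcal X\setminus T}$, define

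$$\Phi(a)=\sum_{h\text{ deep}}\ \prod_{x\notin T}(1-a_xc_{hx}).$$

By (7), $\Phi(\bar z)\le ne^{5-L}\le1/L$.

Start at $a=\bar z$. If two coordinates are fractional, add $\theta$ to one and subtract $\theta$ from the other. As a function of $\theta$, the potential is a polynomial of degree at most two whose $\theta^2$ coefficient is nonpositive. It is therefore concave, and one endpoint of the feasible interval does not increase $\Phi$. Move to that endpoint, which makes another coordinate integral. If a single fractional coordinate remains, round it up, which does not increase $\Phi$ either. The coordinates keep their common denominator throughout, so this takes polynomial time.

The resulting set $N$ satisfies

$$|T|+|N|=\Big\lceil|T|+\sum_{x\notin T}\bar z_x\Big\rceil\le\Big\lceil L\sum_xz_x\Big\rceil\le Lk.$$

For deep $h$, we have $q_h(N)^{\lambda_h}\le\prod_{x\in N}(1-c_{hx})\le\Phi(\mathbb 1_N)\le1/L$. Lemma 3 completes the proof. ∎

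The next lemma shows that, after seeding, the greedy phase reaches its threshold in a number of steps that does not depend on $p\epsilon$.

**Lemma 5.** *Let $N\subseteq\mathcal X\setminus T$ satisfy $q_h(N)\le u_h$ for every deep $h$. Then $\mathrm{Greedy}(T\cup N)$ adds at most $(\ln L+2)k$ examples.*

*Proof.* For the current set $A\supseteq T\cup N$, put

$$\sigma_h=q_h(A\setminus T),\qquad g(A)=f(A)-\sum_hW_hu_h,\qquad\Gamma=\sum_{h\text{ shallow}}W_h(1-u_h).$$

Deep hypotheses have $\sigma_h\le u_h$, so

$$g(A)\le\sum_{h\text{ shallow}}W_h(\sigma_h-u_h)\le\Gamma.\tag{8}$$

While the greedy phase has not stopped, $f(A)>p\epsilon$, and hence $g(A)>0$ and $\Gamma>0$.

Fix a shallow $h$. Inequality (4) gives $\sum_{x\notin T}z_x(1-\ell_{hx})\ge1-u_h$. Since $z_x<1/L$ outside $T$, inequality (6) gives

$$\sigma_h\sum_{x\in A\setminus T}z_x(1-\ell_{hx})\le\frac{1-\sigma_h}L.$$

Combining the two,

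$$
\begin{aligned}
\sigma_h\sum_{x\notin A}z_x(1-\ell_{hx})&\ge\sigma_h(1-u_h)-\frac{1-\sigma_h}L\\
&=\Big(1-\frac1L\Big)(\sigma_h-u_h)+\frac{1-u_h}L+(1-\sigma_h)\Big(u_h-\frac2L\Big).
\end{aligned}
$$

The last term is nonnegative because $h$ is shallow.

Adding $x\notin A$ reduces $f$ by $\Delta_x=\sum_hW_h\sigma_h(1-\ell_{hx})$. Multiply the last display by $W_h$, sum over shallow $h$, and use (8). This yields

$$k\max_{x\notin A}\Delta_x\ge\sum_{x\notin A}z_x\Delta_x\ge\psi(A),\qquad\text{where}\quad\psi(A)=\Big(1-\frac1L\Big)g(A)+\frac\Gamma L.$$

Each greedy step thus multiplies $\psi$ by at most $1-(1-1/L)/k$. Initially $\psi\le\Gamma$ by (8), and $\psi>\Gamma/L$ as long as the phase has not stopped. If it has not stopped after $t$ steps, then

$$t<\frac{k\ln L}{1-1/L}\le k(\ln L+1).$$

The total number of steps is therefore at most $k(\ln L+1)+1\le(\ln L+2)k$. ∎

**Proof of Theorem 1.** Both candidates in Step 5 satisfy $f\le p\epsilon$, so Lemma 1 gives the error bound. Lemmas 2, 4 and 5 give the running time and

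$$|\mathrm{Greedy}(T\cup N)|\le(L+\ln L+2)k\le\rho_nK.$$

Since $L=\ln n+\ln\ln n+O(1)$, the factor $\rho_n$ has the stated form. The comparisons of $K$ with OPT are in Lemma 1.

It remains to bound $\mathrm{Greedy}(\emptyset)$ when $k^*=\mathrm{OPT}(p\epsilon)$ is finite. Let $S$ attain it, and note that $k^*\ge K\ge1$. Then

$$f(S)\le Z(S)\mathrm{Err}(S)\le p\epsilon Z(S),\qquad f(\emptyset)-f(S)=\sum_hw_h(1-q_h(S))\le1-Z(S).$$

We follow the argument of Nemhauser et al. (1978). By (6), the gains of the examples in $S\setminus A$ sum to at least $f(A)-f(A\cup S)\ge f(A)-f(S)$. So each greedy step removes at least a $1/k^*$ fraction of $f(A)-f(S)$. After $t\ge k^*\ln\frac1{p\epsilon}$ steps,

$$f(A)\le f(S)+e^{-t/k^*}\big(f(\emptyset)-f(S)\big)\le p\epsilon Z(S)+p\epsilon(1-Z(S))=p\epsilon.\qquad∎$$

*Irrational likelihoods.* Round each $\ell_{hx}$ upward to a rational in $[0,1]$, by at most $(p\epsilon)^2/m$, weakly preserving the order of the values for each $h$. The resulting surrogate satisfies $f\le\tilde f\le f+(p\epsilon)^2$, so the stopping condition still certifies error $\epsilon$. If $\mathrm{Err}(S)\le p\epsilon$, then $w_h\le(1-\epsilon)P_0(h)\operatorname{err}(h)$ and $Z(S)\ge p$ give

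$$\tilde f(S)\le(1-\epsilon)p\epsilon Z(S)+(p\epsilon)^2\le p\epsilon Z(S).$$

Also $\tilde f(\emptyset)-\tilde f(S)\le1-Z(S)$. All bounds in terms of $\mathrm{OPT}(p\epsilon)$ therefore carry over.

**Proof of Theorem 2.** We use the following rounding result.

> **Theorem** (Chekuri, Clarkson and Har-Peled, 2009, Theorem 3.1 and Section 4 of the arXiv version). Let $\mathcal R$ be a family of subsets of a finite set $Y$, with integer demands $D_R$. Suppose $a\in[0,1]^Y$ has total weight at most $s$, where $s\ge2$, and $\sum_{x\in R}a_x\ge D_R$ for all $R$. In expected polynomial time one can find $N\subseteq Y$ with $|N\cap R|\ge D_R$ for all $R$. Its size is $O(\nu s\log s)$ if $\mathcal R$ has VC dimension at most $\nu$. Its size is $O(s)$ if $Y\subset\mathbb R^3$ and the sets are cut out by halfspaces.

They state this in the dual form, covering points by sets. For halfspaces, our form follows by perturbing to general position, treating upper and lower halfspaces separately, and applying point–plane duality.

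Take $L=10$. For deep $h$ and $\theta\in[0,1)$, put

$$b_{hx}=1-\ell_{hx}^{\lambda_h}\ge c_{hx},\qquad R_{h,\theta}=\{x\notin T:b_{hx}>\theta\}.$$

At most $n(m+1)$ of these sets are distinct. Within one label class, $\ell_{hx}$ is a monotone function of $h(x)$. Hence the part of $R_{h,\theta}$ in each class is cut out by a halfspace, and halfspaces in $\mathbb R^d$ have VC dimension $d+1$.

Apply the quoted theorem to each label class of $\mathcal X\setminus T$, with $a=\bar z$ and $s=10k$. Let the demand of each part be the floor of its $\bar z$-weight. The union $N$ of the two outputs satisfies

$$|N\cap R_{h,\theta}|\ge\sum_{x\in R_{h,\theta}}\bar z_x-2.$$

Integrating over $\theta\in[0,1)$ and using (7),

$$\sum_{x\in N}b_{hx}\ge\sum_{x\notin T}\bar z_xb_{hx}-2\ge3.$$

Therefore $q_h(N)^{\lambda_h}=\prod_{x\in N}(1-b_{hx})\le e^{-3}<1/10$. By Lemmas 3 and 5, the greedy phase adds at most $5k$ examples. Moreover $|T|\le10k$, and $|N|$ is $O(k)$ for $d\le3$ and $O(dk\log(k+2))$ in general. Since $k\le K$, the theorem follows from Lemma 1. ∎

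### A.2 Proofs for Section 5

We rely on two hardness results.

> **Theorem** (Dinur and Steurer, 2014). For every $\gamma>0$, it is NP-hard to approximate set cover on a universe of size $N$ within $(1-\gamma)\ln N$.

> **Theorem** (Dinur, Guruswami, Khot and Regev, 2005). For every $r\ge3$ and $\delta>0$, it is NP-hard to distinguish $r$-uniform hypergraphs $(V,E)$ that have a vertex cover of size at most $(\frac1{r-1}+\delta)|V|$ from those in which every vertex cover has size at least $(1-\delta)|V|$.

Taking $r$ large, for every fixed $\delta>0$ it is NP-hard to distinguish the following cases.

- **Yes:** some vertex cover has size at most $\delta|V|$.
- **No:** every vertex cover has size at least $(1-\delta)|V|$.

All our instances are noise-free and have only positive labels, so we describe a hypothesis by its set of mistakes. The standard moment-curve embedding turns such descriptions into linear separators.

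**Lemma 6.** *Number the examples $1,\dots,m$. If every mistake set is a union of at most $r$ intervals, then the instance can be realized by linear separators in $\mathbb R^{2r}$.*

*Proof.* Map example $i$ to $(i,i^2,\dots,i^{2r})$. For disjoint integer intervals $[a_j,b_j]$, the polynomial $\prod_j(i-a_j+\frac13)(i-b_j-\frac13)$ is negative at the integers in their union and positive at all other integers. It is an affine function of the features. For $h^*$, use the polynomial $i$. ∎

**Proof of Theorem 3(a).** Given a set cover instance, create an example for each set. For each element, create a hypothesis that errs on the sets containing it. Add $h^*$, use the uniform prior, and let $\epsilon=1/(2nm)$.

A cover gives error zero, and any other set gives error at least $1/(nm)$. So the sets reaching error $\epsilon$ are exactly the covers, and $\mathrm{OPT}(0)$ is the minimum cover size. The first claim follows from the theorem of Dinur and Steurer.

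For the second claim, apply the same construction to vertex cover in $r$-uniform hypergraphs with $r=\lfloor d/2\rfloor$. This problem is NP-hard to approximate within $r-1-\gamma$ by the theorem of Dinur et al. Each hypothesis has at most $r$ mistakes, so Lemma 6 applies. ∎

Parts (b) and (c) share one construction. Given $(V,E)$ with $E\neq\emptyset$, the examples are the vertices together with $M$ disjoint blocks $B_1,\dots,B_M$ of $s$ new examples each. Thus $m=|V|+Ms$. Put $\beta=s/m$. There are two kinds of *bad* hypotheses:

- $b_i$ errs exactly on $B_i$, and has error $\beta$.
- $h_{e,i}$ errs exactly on $e\cup B_i$, for $e\in E$, and has error at least $\beta$.

A short lesson leaves most blocks untouched, so it can remove all the $h_{e,i}$ only by containing a vertex cover.

**Proof of Theorem 3(b).** Choose a rational $\eta\in(0,1/4)$ with $p+2\eta<1$ and

$$\frac{1+\eta}{(1-2\eta)(1-3\eta)}<1+\gamma.$$

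Use the gap problem with $\delta=\eta p$, and set

$$\kappa=\frac{\eta p}{|E|},\qquad s=\Big\lceil\frac1{\eta\kappa}\Big\rceil,\qquad\epsilon=\frac{(1-3\eta)\kappa\beta}p=\frac{(1-3\eta)\eta\beta}{|E|}.$$

For each vertex $v$, add a hypothesis $g_v$ that errs only on $v$. The prior is uniform within each row of the following table.

| Hypotheses | Total prior mass |
|---|---|
| $h^*$ | $p$ |
| $g_v$ | $1-p-\eta-\kappa$ |
| $b_i$ | $\kappa$ |
| $h_{e,i}$ | $\eta$ |

Number each block consecutively. Lemma 6 then realizes the instance in dimension $2r+2$, which depends only on $p$ and $\gamma$.

*Yes case.* Show a cover $C$ of size at most $\delta|V|$. This removes every $h_{e,i}$, at most a $\delta$ fraction of the $g_v$, and nothing else. Hence $Z(C)\ge1-2\eta$. Since $1/m=\beta/s\le\eta\kappa\beta$,

$$\mathrm{Err}(C)\le\frac{\kappa\beta+1/m}{1-2\eta}\le\frac{(1+\eta)\kappa\beta}{1-2\eta}<(1+\gamma)p\epsilon.$$

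So $\mathrm{OPT}((1+\gamma)p\epsilon)\le|V|$.

*No case.* Let $|A|\le\eta M$, so that at least $(1-\eta)M$ blocks are untouched. If $A$ misses an edge $e$, the surviving $h_{e,i}$ give

$$\mathrm{Err}(A)\ge\frac{(1-\eta)\eta\beta}{|E|}>\epsilon.$$

Otherwise $A\cap V$ is a cover, and $Z(A)\le p+\delta+\kappa\le(1+2\eta)p$. The surviving $b_i$ then give

$$\mathrm{Err}(A)\ge\frac{(1-\eta)\kappa\beta}{(1+2\eta)p}>\epsilon.$$

So $\mathrm{OPT}(\epsilon)>\eta M$.

Finally, $n+m\le MD$, where $D=2+2|V|+|E|+s$ does not depend on $M$. Take $M=\lceil|V|D/\eta\rceil^{\lceil1/\gamma\rceil}$. The instance has polynomial size, and $\eta M\ge|V|(n+m)^{1-\gamma}$. A policy with the stated guarantee would return, in the Yes case, a set of size at most $\eta M$ with error at most $\epsilon$. In the No case no such set exists. Checking the output therefore decides the gap problem. ∎

**Proof of Theorem 3(c).** We amplify the gap with random tuples of vertices, in the manner of randomized graph products (Berman and Schnitger, 1992). Let $\delta=\eta=\gamma/10$. Let $t$ be the least integer such that $G=2^t$ satisfies $G^{\eta/2}\ge100|V||E|$. Set

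$$M=\lceil G^\eta\rceil,\qquad s=tG,\qquad\epsilon=\beta/3.$$

The class consists of $h^*$, the $b_i$, $G$ rescaled copies of each $h_{e,i}$, and $G$ *random* hypotheses. Each random hypothesis errs on the entries of its own independent, uniformly random $t$-tuple of vertices. Its error is at most $t/m=\beta/G$. The prior is uniform, and

$$n\le4GM|E|\le8|E|G^{1+\eta}\le G^{1+2\eta}.$$

*Yes case.* Fix a cover $C$ of size at most $\eta|V|$. Each random hypothesis survives $C$ with probability at least $(1-\eta)^t\ge G^{-2\eta}$. The expected number of survivors is at least $G^{1-2\eta}\ge100$. By Chebyshev's inequality, at least $G^{1-2\eta}/2$ survive with probability at least $0.96$. In that event,

$$\mathrm{Err}(C)\le\frac\beta G+\frac{2M\beta}{G^{1-2\eta}}\le15\epsilon G^{3\eta-1}\le\epsilon G^{4\eta-1}\le\epsilon n^{\gamma-1}.$$

The last step uses $n^{1-\gamma}\le G^{(1+2\eta)(1-10\eta)}\le G^{1-4\eta}$. So $\mathrm{OPT}(p^{1-\gamma}\epsilon)\le|V|$.

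*No case.* Every cover contains at least half of $V$, so it spares each random hypothesis with probability at most $1/G$. The probability that a fixed cover spares at least $j$ of them is at most $\binom GjG^{-j}\le1/j!\le2^{1-j}$. Take $j=|V|+5$ and a union bound over the at most $2^{|V|}$ covers. With probability at least $15/16$, every cover spares at most $|V|+4$ random hypotheses.

Assume this event, and let $|A|\le M/2$. At least $M/2$ blocks are untouched.

- If $A\cap V$ is a cover, at least $M/2$ bad hypotheses survive, against at most $|V|+5\le M/2$ others.
- If $A$ misses an edge, at least $GM/2$ bad hypotheses survive, against at most $G+1\le GM/2$ others.

In both cases $\mathrm{Err}(A)\ge\beta/2>\epsilon$. Hence

$$\mathrm{OPT}(\epsilon)>M/2\ge|V|\,G^{\eta/2}\ge|V|\,n^{\gamma/30}.$$

The construction has polynomial size. As in part (b), a policy with the stated guarantee would decide the gap problem, now with error probability below $1/3$. This would place NP in BPP. ∎
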